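# Lipschitz Embeddings and Digit Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the set $\mathrm{FREQ}_p$ of all $m$-ary sequences with limiting digit frequencies $p$ embeds in another such set $\mathrm{FREQ}_q$, over the same alphabet and in the usual metric on sequences. Dimension does not decide this. The answer is given by the *entropy profile* $E_p(\lambda)$, the largest entropy of a probability vector $r$ with $\lambda r\le p$.

A quasi-Lipschitz embedding exists if and only if $E_p\le E_q$. A bi-Lipschitz embedding exists if and only if, in addition, the profiles never meet again after they separate. Consequently the two sets are equivalent, in either sense, only when $q$ is a rearrangement of $p$.

We also characterize pointwise all saturated sets that have a quasi-Lipschitz embedding in $\mathrm{FREQ}_q$. Finally, when $p$ has no zero entry, a finite-state transducer can compute a bi-Lipschitz embedding of $\mathrm{FREQ}_p$ in $\mathrm{FREQ}_q$ only if $q$ is a rearrangement of $p$.

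## 1 Introduction

Sets defined by frequencies of digits have been test cases for dimension theory since the work of Besicovitch [3] in 1934. In 1949 Eggleston [7] proved that

$$\dim_{\mathrm H}(\mathrm{FREQ}_p)=\mathcal H(p),$$

where $\mathcal H$ is Shannon entropy in base $m$. Volkmann and Cajar (see [5]) went on to *saturated* sets, in which membership depends only on the limit points of the digit frequencies. Gu and Lutz [9] showed that the Hausdorff and finite-state dimensions of a saturated set agree and obey a pointwise maximum entropy principle.

These results compare saturated sets by a single number. We ask for the geometric comparison behind that number. *When does one such set contain a copy of another?*

For self-similar sets with strong separation, dimension almost answers the question. A set of smaller dimension has a bi-Lipschitz embedding in a set of larger dimension, by Mattila and Saaranen [11] and Deng, Wen, Xiong, and Xi [6]. Sets of equal dimension need not be bi-Lipschitz equivalent [8], but Xi [15] proved that they are always quasi-Lipschitz equivalent. See [2, 12] for recent work on equal dimensions. Closest to the present paper, Lü, Lou, Wen, and Xi [10] studied compact homogeneous sets, where growth between pairs of scales is a further obstruction to embedding.

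All of this concerns compact sets. Every nonempty saturated set is dense, so closures and covering numbers cannot tell two of them apart. To our knowledge, their embedding problem has not been considered.

We solve it for the sets $\mathrm{FREQ}_p$ over a fixed alphabet, in the usual metric on sequences, by a new maximum entropy principle. For $0<\lambda\le1$ let

$$E_p(\lambda)=\max\{\mathcal H(r)\mid r\text{ is a probability vector and }\lambda r\le p\}.$$

This is the greatest entropy that can be concentrated in a fraction $\lambda$ of the digits, and $E_p(1)$ is the dimension. We prove that

$$\mathrm{FREQ}_p\text{ has a quasi-Lipschitz embedding in }\mathrm{FREQ}_q\iff E_p\le E_q .$$

A bi-Lipschitz embedding exists exactly when, in addition, equality at any $\lambda$ implies equality at all smaller values. Over three symbols the bi-Lipschitz criterion says that either $q$ is a rearrangement of $p$, or

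$$\mathcal H(p)<\mathcal H(q)\quad\text{and}\quad \min p\le\min q .$$

Thus the embedding and equivalence theorems for self-similar sets both fail here. Smaller dimension does not give an embedding, and the quasi-Lipschitz class of $\mathrm{FREQ}_p$ determines $p$ up to rearrangement.

We also ask which principles of [9] carry over from dimensions to maps. Stability under uncountable unions does: a single quasi-Lipschitz map embeds in $\mathrm{FREQ}_q$ every saturated set that has such an embedding at all. The finite-state correspondence does not: for positive $p$, finite-state bi-Lipschitz embeddings exist only when $q$ is a rearrangement of $p$.

Our embeddings are built from block codes supplied by a theorem of Aubrun and Nechita [1], and the codes are selected by a variant of Blackwell's approachability strategy [4]. The main step, Theorem 4.2, shows that the profile inequality provides a suitable code for every direction. It uses transfers among three frequencies, analogous to the composite transfers of Shorrocks and Foster [13] but preserving entropy instead of variance. Our rigidity argument uses power sums, as does Tuncel's invariant [14] for codings of Markov shifts.

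Section 2 fixes notation. Section 3 defines the embeddings and gives one tool for excluding them and one for building them. Section 4 relates profiles to codes, and Section 5 contains the main theorems. Longer proofs are in the appendices.

## 2 Preliminaries

Fix $m\ge2$. Let $\Sigma_m=\{0,\dots,m-1\}$ and $\mathbf C_m=\Sigma_m^\infty$, and let $\Delta$ be the set of probability vectors on $\Sigma_m$. Entropies of vectors and of random variables are taken in base $m$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector.

We write $p\sim q$ if $q$ is a rearrangement of $p$. We say that $p$ *majorizes* $q$ if $q$ is a convex combination of rearrangements of $p$.

For a string $w$, the vector $\#w$ lists the number of occurrences of each symbol. The digits of $S$ in positions $a,\dots,b-1$ form the string $S[a..b)$. Let $\Pi(S)$ be the set of limit points of $\#S[0..n)/n$. A set $X\subseteq\mathbf C_m$ is *saturated* if membership of $S$ in $X$ depends only on $\Pi(S)$. The basic examples are

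$$\mathrm{FREQ}_p=\{S\in\mathbf C_m\mid \Pi(S)=\{p\}\},\qquad p\in\Delta .$$

## 3 The Three Embeddings

Let $S\wedge S'$ be the length of the longest common prefix of $S$ and $S'$. The distance between them is $m^{-S\wedge S'}$.

**Definition.** Let $X,Y\subseteq\mathbf C_m$, and let $c:\mathbb N\to\mathbb N$ be nondecreasing. A map $f:X\to Y$ has *delay* $c$ if, for all $S,S'\in X$ and all $n$,

$$S\wedge S'\ge n+c(n)\Rightarrow f(S)\wedge f(S')\ge n,\qquad f(S)\wedge f(S')\ge n+c(n)\Rightarrow S\wedge S'\ge n .$$

It is an *isometric*, *bi-Lipschitz*, or *quasi-Lipschitz embedding* if it has a delay that is zero, constant, or $o(n)$, respectively. An *equivalence* is an embedding that is onto.

These are the usual metric notions, the last being due to Xi [15]. All three preserve Hausdorff dimension.

**Observation 3.1.** *A map of delay $c$ on a nonempty saturated set extends to a map $f:\mathbf C_m\to\mathbf C_m$ of delay $c$. If $S$ is a random sequence and $T=f(S)$, then*

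$$|\mathcal H(T[0..n))-\mathcal H(S[0..n))|\le c(n).$$

*Proof.* The set is dense and the map is uniformly continuous. The first $n+c(n)$ digits of either sequence determine the first $n$ digits of the other. □

We identify each map with this extension. The next lemma is our obstruction to embeddings.

**Lemma 3.2.** *Let $f:\mathbf C_m\to\mathbf C_m$ have delay $c$. Let $S$ be a random sequence with independent digits such that $f(S)\in\mathrm{FREQ}_q$ almost surely. Let $n_k\to\infty$ and $U_k\subseteq J_k\subseteq\{0,\dots,n_k-1\}$. Assume that*

1. *$J_k$ is an interval, $\liminf |J_k|/n_k>0$, and $|U_k|/|J_k|\to\lambda>0$;*
2. *$U_k$ is a union of at most $N_k$ intervals, where $N_k(c(n_k)+1)=o(n_k)$;*
3. *every digit of $S$ with position in $U_k$ has law $r$.*

*Then some $s\in\Delta$ satisfies $\lambda s\le q$ and $\mathcal H(s)\ge\mathcal H(r)$. If $c$ is constant, $s$ can be chosen so that $\mathcal H(s)>\mathcal H(r)$ or $s\sim r$.*

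To build embeddings, fix $q\in\Delta$ and block lengths $1\le L_i\le L_i'$. Put $n_i=L'_1+\dots+L'_i$, and assume that $L'_{i+1}=o(n_i)$. Suppose that an injection $\varphi_{y,i}:\Sigma_m^{L_i}\to\Sigma_m^{L_i'}$ is given for each $i$ and each unit vector $y\in\mathbb R^m$.

Write $S=w_1w_2\cdots$ with $|w_i|=L_i$. Call $S$ *good* if, for every $\epsilon>0$ and all sufficiently large $b$,

$$\sum_{a<i\le b}y\cdot\bigl(\#\varphi_{y,i}(w_i)-L_i'q\bigr)\ge-\epsilon n_b\qquad\text{for all }a<b\text{ and all unit }y. \tag{3.1}$$

**Lemma 3.3.** *There is a map $f(S)=\varphi_{y_1,1}(w_1)\varphi_{y_2,2}(w_2)\cdots$, with each $y_i$ determined by $w_1,\dots,w_{i-1}$, that sends every good sequence into $\mathrm{FREQ}_q$.*

If two inputs first differ in block $i$, so do their images under this map. In particular, if $L_i=L_i'=L$ for all $i$, then $f$ is a bijection of $\mathbf C_m$ with delay $L-1$.

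## 4 Entropy Profiles

The maximum defining $E_p(\lambda)$ is attained at a unique vector. It is obtained by truncating the entries of $p$ at the height that leaves total mass $\lambda$, and then normalizing (see the proof of Lemma 4.1). Also, $E_p(\lambda)=1$ exactly when $\lambda\le m\min p$. Hence

$$E_p\le E_q\ \Longrightarrow\ \mathcal H(p)\le\mathcal H(q)\ \text{ and }\ \min p\le\min q. \tag{4.1}$$

**Definition.** We write $E_p\sqsubseteq E_q$ if $E_p\le E_q$ and, whenever $E_p(\lambda)=E_q(\lambda)$, the two profiles agree on $(0,\lambda]$.

We need a dual form of these comparisons. For nonnegative vectors $p,q$ on a finite set $A$, with equal sums, and for $\theta>0$, let

$$\Phi_\theta(p)=\sum_{i:\,p_i<\theta}\Bigl(p_i\ln\frac{p_i}{\theta}-p_i+\theta\Bigr),\qquad \Psi_{p,q}(\theta)=\Phi_\theta(p)-\Phi_\theta(q),$$

with $0\ln0=0$. Each summand is positive, and $\Phi_\theta$ is convex. The function $\Psi_{p,q}$ is continuously differentiable, and

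$$\Lambda_{p,q}(\theta):=\theta\,\Psi_{p,q}'(\theta)=\sum_i(\theta-p_i)_+-\sum_i(\theta-q_i)_+ . \tag{4.2}$$

So $\Psi_{p,q}$ is constant once $\theta$ exceeds all entries. For $p,q\in\Delta$ the constant is $(\mathcal H(q)-\mathcal H(p))\ln m$.

Call the pair $(p,q)$ *strict* if $\min p<\min q$ and $\Psi_{p,q}(\theta)>0$ for all $\theta>\min p$.

**Lemma 4.1.** *Let $p,q\in\Delta$.*

1. *$E_p\le E_q$ if and only if $\Psi_{p,q}\ge0$.*
2. *$E_p=E_q$ if and only if $p\sim q$.*
3. *Suppose that $p\not\sim q$. Then $E_p\sqsubseteq E_q$ if and only if, after rearranging $q$, the two vectors agree outside some set $A$ and their restrictions to $A$ form a strict pair.*

Consider a one-state gambler whose capital is multiplied by $e^{x_i}$ on reading $i$. Its growth rate on $\mathrm{FREQ}_p$ is $x\cdot p$. We compare such gamblers through all power means of their multipliers.

**Definition.** For $x\in\mathbb R^A$ and $t\neq0$, let

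$$K_t(x)=\frac1t\ln\Bigl(\frac1{|A|}\sum_{i\in A}e^{tx_i}\Bigr),$$

and let $K_0(x)$ be the average entry of $x$. Write $x\preceq y$ if $K_t(x)\le K_t(y)$ for every real $t$. For $p\ge0$ put

$$W_y(p)=\sup\{x\cdot p\mid x\preceq y\}.$$

**Theorem 4.2.**

1. *If $(p,q)$ is a strict pair on $A$, there is $\delta>0$ such that $W_y(p)\ge y\cdot q+\delta$ for every unit vector $y\in\mathbb R^A$ with sum zero.*
2. *If $p,q\in\Delta$ and $E_p\le E_q$, then $W_y(p)\ge y\cdot q$ for every $y\in\mathbb R^m$.*

The following known result turns the relation $\preceq$ into codes.

**Theorem 4.3.** ([1, Proposition 2.5]). *Let $X,Y$ be finitely supported real random variables. Suppose that $\mathrm Ee^{tX}<\mathrm Ee^{tY}$ for $t>0$ and $\mathrm Ee^{tX}>\mathrm Ee^{tY}$ for $t<0$. Suppose also that the mean, maximum, and minimum of $X$ are strictly less than those of $Y$. Then, for all large $n$, the sum of $n$ independent copies of $Y$ stochastically dominates the sum of $n$ independent copies of $X$.*

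**Corollary 4.4.** *If $x\preceq y$ in $\mathbb R^A$ and $\epsilon>0$, there are a length-preserving bijection $\varphi$ of $A^*$ and a constant $C$ such that*

$$y\cdot\#\varphi(w)\ge x\cdot\#w-\epsilon|w|-C\qquad\text{for all }w\in A^*.$$

*Proof.* Apply Theorem 4.3 to $x_I-\epsilon$ and $y_I$, with $I$ uniform in $A$. Sort $A^n$ once by $x\cdot\#w$ and once by $y\cdot\#w$, and match the two lists. The constant absorbs the small values of $n$. □

## 5 Saturated Sets and the Embedding Principle

We can now state the main theorem.

**Theorem 5.1.** *Let $p,q\in\Delta$. There is an embedding of $\mathrm{FREQ}_p$ in $\mathrm{FREQ}_q$ that is*

1. *quasi-Lipschitz if and only if $E_p\le E_q$;*
2. *bi-Lipschitz if and only if $E_p\sqsubseteq E_q$;*
3. *isometric if and only if $p$ majorizes $q$.*

*In cases 2 and 3 the embedding can be chosen to extend to an equivalence of $\mathbf C_m$ with itself.*

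**Corollary 5.2.** *The following are equivalent.*

1. *$p\sim q$.*
2. *Each of $\mathrm{FREQ}_p$ and $\mathrm{FREQ}_q$ has a quasi-Lipschitz embedding in the other.*
3. *The two sets have equal dimension, and one has a bi-Lipschitz embedding in the other.*

*Proof.* Conditions 2 and 3 each give $E_p=E_q$, so Lemma 4.1 applies. Conversely, a permutation of the symbols is an isometry. □

**Corollary 5.3.** *For $m=2$, each kind of embedding exists if and only if $\mathcal H(p)\le\mathcal H(q)$. For $m=3$:*

1. *a quasi-Lipschitz embedding exists if and only if $\mathcal H(p)\le\mathcal H(q)$ and $\min p\le\min q$;*
2. *a bi-Lipschitz embedding exists if and only if $p\sim q$, or $\mathcal H(p)<\mathcal H(q)$ and $\min p\le\min q$.*

*Proof.* Necessity follows from (4.1) and Corollary 5.2. On two coordinates the entropy order is majorization. This settles $m=2$, and also $m=3$ when the minima are equal.

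Let $m=3$ and $\min p<\min q$. Regard $\Lambda_{p,q}$ as a compactly supported function on $\mathbb R$. It is positive just above $\min p$, and the upward jumps of its slope total at most 3. The sign pattern $+,-,+$ would require a total of at least 4. So $\Psi_{p,q}$ first rises and then falls, weakly, to $(\mathcal H(q)-\mathcal H(p))\ln3$. Now apply Lemma 4.1. □

Three symbols already separate all the notions.

| $p$ | $q$ | dimensions | strongest embedding |
|---|---|---|---|
| $(0.98,0.01,0.01)$ | $(0.5,0.5,0)$ | $\approx0.10,\ 0.63$ | none of the three |
| $(0.5,0.5,0)$ | any positive $q$ with $\mathcal H(q)=\log_32$ | equal | quasi-Lipschitz |
| $(0.45,0.45,0.1)$ | $(0.5,0.25,0.25)$ | $\approx0.86,\ 0.95$ | bi-Lipschitz |

In a general saturated set the frequencies may diverge. What matters then is the instantaneous frequency.

**Definition.** A *limit path* of $S$ is a uniform limit on $[0,1]$ of the functions

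$$g_n(t)=\#S[0..\lfloor tn\rfloor)/n$$

along some sequence $n\to\infty$.

By the Arzelà–Ascoli theorem, every sequence $n\to\infty$ has a subsequence that yields a limit path. Each limit path $g$ is Lipschitz, with $g'(t)\in\Delta$ almost everywhere. The only limit path of a sequence in $\mathrm{FREQ}_p$ is $g(t)=tp$, so the next theorem contains part 1 of Theorem 5.1.

**Theorem 5.4.** *A saturated set $X\subseteq\mathbf C_m$ has a quasi-Lipschitz embedding in $\mathrm{FREQ}_q$ if and only if every limit path $g$ of every $S\in X$ satisfies*

$$E_{g'(t)}\le E_q\quad\text{for almost every }t .$$

*One map, depending only on $q$ and having delay $O(\sqrt n\log n)$, embeds all such sets $X$.*

**Corollary 5.5.** *If every member of a family of saturated sets has a quasi-Lipschitz embedding in $\mathrm{FREQ}_q$, then so does their union, whatever the cardinality of the family.*

For example, let $0<\beta\le\frac12$, and take Besicovitch's set of binary sequences in which the upper frequency of 0 is at most $\beta$. It contains a sequence that alternates on widely spaced intervals $[(1-\beta)n_k,n_k)$ and is 1 elsewhere. Therefore it embeds in $\mathrm{FREQ}_q$ only for $q=(\frac12,\frac12)$, although its dimension tends to 0 with $\beta$.

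Finally, a *finite-state transducer* is a deterministic finite automaton over $\Sigma_m$ that prints a string in $\Sigma_m^*$ on each transition.

**Theorem 5.6.** *Let $p$ have no zero entry. A finite-state transducer can compute a bi-Lipschitz embedding of $\mathrm{FREQ}_p$ in $\mathrm{FREQ}_q$ if and only if $p\sim q$.*

## 6 Conclusion

The dimension of $\mathrm{FREQ}_p$ is the last value of its entropy profile. The whole profile determines the set up to isometry, and it decides the bi-Lipschitz and quasi-Lipschitz embeddings between such sets.

We have not treated arbitrary saturated *targets*. Nor have we treated the corresponding subsets of $[0,1]$ in the Euclidean metric. There a bi-Lipschitz embedding must be monotone, so our codes do not apply.

## A Appendix for Section 3

**Proof of Lemma 3.2.** Let $T=f(S)$, and let $\nu_n$ be the conditional law of $T[n]$ given $T[0..n)$. It is a random element of $\Delta$. Apply Observation 3.1 at both ends of each interval of $U_k$. The chain rule gives

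$$\frac1{|U_k|}\sum_{n\in U_k}\mathrm E\,\mathcal H(\nu_n)\longrightarrow\mathcal H(r).$$

Pass to a subsequence on which the average of $\mathrm E\nu_n$ over $U_k$ converges to some $s$. Concavity gives $\mathcal H(s)\ge\mathcal H(r)$. By bounded convergence, the average of $\mathrm E\nu_n$ over $J_k$ tends to $q$. Hence $\lambda s\le q$.

Now let $c$ be constant and $\mathcal H(s)=\mathcal H(r)$. Since $\mathcal H$ is strictly concave on the compact set $\Delta$, the average of $\mathrm E\|\nu_n-s\|_1$ over $U_k$ tends to 0.

Fix $L$, and let $\nu_n^L$ be the conditional law of $T[n..n+L)$ given $T[0..n)$. Replacing one conditional factor at a time gives

$$\mathrm E\|\nu_n^L-s^{\otimes L}\|_1\le\sum_{j<L}\mathrm E\|\nu_{n+j}-s\|_1 .$$

All but $o(|U_k|)$ positions $n\in U_k$ satisfy $n\ge c$ and $[n,n+L+c)\subseteq U_k$. So $s^{\otimes L}$ is a limit of laws $\mu$, each being the law of $T[n..n+L)$ given an event $T[0..n)=v$ of positive probability, for such an $n$.

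Put $M=m^{2c}$. The event $T[0..n)=v$ is a union of events $S[0..n+c)=w$. There are at most $M$ of these, since the strings $w$ share their first $n-c$ digits.

Given $w$, the string $T[n..n+L)$ is a function of $S[n+c..n+c+L)$, which has law $r^{\otimes L}$. This function is at most $M$-to-one, because $T[0..n+L)$ determines $S[0..n+L-c)$.

Thus $\mu$ is a mixture of at most $M$ images of $r^{\otimes L}$ under maps that are at most $M$-to-one. For $t\ge1$, each image has $\ell^t$ norm between $\|r\|_t^L$ and $M\|r\|_t^L$, and some image has weight at least $1/M$. Therefore

$$M^{-1}\|r\|_t^L\le\|\mu\|_t\le M\|r\|_t^L .$$

The same bounds hold for $\|s^{\otimes L}\|_t=\|s\|_t^L$. Letting $L\to\infty$ gives $\|s\|_t=\|r\|_t$ for $t=1,\dots,m$. By Newton's identities, $s\sim r$. □

**Proof of Lemma 3.3.** Choose $y_1$ arbitrarily, and let $D_i=n_iq-\#f(S)[0..n_i)$. Group the later blocks into rounds. A round that starts after block $a$ uses $y=D_a/\|D_a\|$ throughout, or $y_1$ if $D_a=0$. It ends at the first $b>a$ such that

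$$y\cdot(D_b-D_a)\le h^2/n_a,\qquad\text{where } h=n_b-n_a. \tag{A.1}$$

Since $\|D_b-D_a\|\le2h$, every round ends. Since also $\|D_a\|\le2n_a$, at the end of the round we have

$$\|D_b\|^2=\|D_a\|^2+2\|D_a\|\,y\cdot(D_b-D_a)+\|D_b-D_a\|^2\le\|D_a\|^2+8h^2. \tag{A.2}$$

Let $S$ be good, let $0<\epsilon<\frac12$, and let $a$ be large. The first $b$ with $h\ge\epsilon n_a$ has $h\le2\epsilon n_a$. If the round lasts that long, then (3.1), applied with $\epsilon^2/2$, gives

$$y\cdot(D_b-D_a)\le\epsilon^2n_a\le h^2/n_a,$$

so it ends there by (A.1).

Hence the rounds have lengths $h=o(n_a)$. Summing (A.2) shows that $\|D_b\|=o(n_b)$ at the ends of rounds. Within a round the counts change by $o(n_a)$. So $f(S)\in\mathrm{FREQ}_q$. □

## B Appendix for Section 4

**Proof of Lemma 4.1.** The function $z\ln(z/\theta)-z+\theta$ is strictly convex, with minimum 0 at $z=\theta$. Hence

$$\Phi_\theta(p)=\min_{0\le z\le p}\sum_i\bigl(z_i\ln(z_i/\theta)-z_i+\theta\bigr),$$

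and the only minimizer is $z_i=\min(p_i,\theta)$. Its mass $\lambda_p(\theta)$ is continuous and nondecreasing in $\theta$, with range $(0,1]$. Writing $z=\lambda r$ with $r\in\Delta$ gives

$$\Phi_\theta(p)=\min_{0<\lambda\le1}\bigl[\lambda\ln(\lambda/\theta)-\lambda+m\theta-\lambda E_p(\lambda)\ln m\bigr], \tag{B.1}$$

attained only at $\lambda_p(\theta)$. This also shows that the normalized truncation is the unique maximizer defining $E_p(\lambda_p(\theta))$.

Put $\Psi=\Psi_{p,q}$ and $G(\lambda)=\lambda(E_q(\lambda)-E_p(\lambda))\ln m$. Substituting each minimizer into the other problem gives

$$G(\lambda_p(\theta))\le\Psi(\theta)\le G(\lambda_q(\theta)). \tag{B.2}$$

This proves part 1. If $G\ge0$ and $\Psi(\theta)=0$, then $G(\lambda_p(\theta))=0$, so $\lambda_p(\theta)$ also minimizes (B.1) for $q$ and equals $\lambda_q(\theta)$. Thus, when $G\ge0$,

$$\Psi(\theta)=0\iff G(\lambda_q(\theta))=0. \tag{B.3}$$

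Suppose that $p\not\sim q$. Cancel equal entries of $p$ and $q$ in pairs until no common value remains. This does not change $\Psi$. Let $\alpha$ be the least remaining entry. Then $\Psi=0$ on $(0,\alpha]$. Just above $\alpha$, the function $\Psi$ is positive if $\alpha$ belongs to $p$ and negative if it belongs to $q$. Together with (B.2), this proves part 2.

By part 1 and (B.3), $E_p\sqsubseteq E_q$ says that $\Psi\ge0$ and that $\Psi$ stays positive once it becomes positive. This holds exactly when the remaining entries form a strict pair. Any set $A$ as in part 3 gives the same behavior of $\Psi$, so part 3 follows. □

The function $W_y$ is convex, lower semicontinuous, and invariant under rearrangement. In particular, $W_y(p')\le W_y(p)$ whenever $p$ majorizes $p'$.

Letting $t\to\infty$ shows that $x\preceq y$ implies $\max x\le\max y$. Therefore $y\cdot p\le W_y(p)\le(\max y)\sum_ip_i$. On positive vectors the supremum is attained, and $W_y$ is locally Lipschitz.

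The next lemma says that an optimal $x$ is a concave function of the logarithms of the frequencies.

**Lemma B.1.** *Let $r$ be positive, and let $x\preceq y$ attain $W_y(r)$. Suppose that $r_i>r_j>r_k$ and $\ln r_j=\omega\ln r_i+(1-\omega)\ln r_k$. Then*

$$x_j\ge\omega x_i+(1-\omega)x_k .$$

*Proof.* We have $x_i\ge x_j\ge x_k$, since otherwise a transposition would improve $x$. Suppose that the conclusion fails. Then $x_i>x_j$, and $x_j=\rho x_i+(1-\rho)x_k$ with $0\le\rho<\omega$. So $\bar r:=r_i^\rho r_k^{1-\rho}<r_j$. Put

$$v=e_j-\rho\frac{\bar r}{r_i}e_i-(1-\rho)\frac{\bar r}{r_k}e_k-\eta\mathbf 1,$$

where $\eta>0$ is so small that $v\cdot r=r_j-\bar r-\eta\sum_lr_l>0$. We show that $x+\epsilon v\preceq x$ for small $\epsilon>0$, which contradicts optimality.

The gradient of $K_t$ at $z$ is the probability vector $\gamma_t(z)$ proportional to $(e^{tz_l})_l$. The inequality of arithmetic and geometric means gives

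$$\rho\frac{\bar r}{r_i}e^{tx_i}+(1-\rho)\frac{\bar r}{r_k}e^{tx_k}\ge e^{tx_j}.$$

Hence $v\cdot\gamma_t(x)\le-\eta$ for every real $t$. For $t\le0$ the function $K_t$ is concave, so $K_t(x+\epsilon v)\le K_t(x)$.

For $t\ge0$ and $z$ near $x$ we have

$$v\cdot\gamma_t(z)\le\gamma_t(z)_j-\eta\le e^{-t(x_i-x_j)/2}-\eta .$$

This is negative for all $t$ beyond some $t_0$. On $[0,t_0]$, uniform continuity gives $v\cdot\gamma_t(z)<0$ for $z$ near $x$. So one neighborhood of $x$ serves for all $t\ge0$. Integrating along the segment from $x$ to $x+\epsilon v$ finishes the proof. □

**Lemma B.2.** *If $p,q$ are positive vectors with equal sums and $\Psi_{p,q}\ge0$, then $W_y(q)\le W_y(p)$ for all $y$.*

*Proof.* Consider the vectors $r$ with the same sum that satisfy

$$\min r\ge\min p,\qquad W_y(r)\le W_y(p),\qquad\Psi_{r,q}\ge0. \tag{B.4}$$

They form a compact set containing $p$. Choose such an $r$ whose nondecreasing rearrangement is lexicographically greatest. It suffices to show that $r\sim q$.

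Suppose otherwise, and cancel equal entries of $r$ and $q$ as before. Write $\Psi=\Psi_{r,q}$ and $\Lambda=\Lambda_{r,q}$. Since $\Psi\ge0$, the least remaining entry is an entry $r_k$ of $r$. Choose $\theta_0>r_k$ below all remaining entries of $q$. Then $\Psi>0$ on $(r_k,\theta_0]$.

We shall increase $r_k$ slightly, alter only larger remaining entries of $r$, and preserve (B.4). This contradicts the choice of $r$. Any such small change keeps the first condition of (B.4). It also keeps $\Psi\ge0$ on $(0,\theta_0]$, where the remaining entries of $q$ contribute nothing.

*Case 1: $\Psi>0$ on $[\theta_0,\infty)$.* Its infimum there is positive, since it is eventually constant. The remaining entries of $r$ and $q$ have equal sums, so some remaining $r_i$ exceeds $r_k$. Move a little mass from $r_i$ to $r_k$. This changes $\Psi$ by a uniformly small amount on $[\theta_0,\infty)$. It does not increase $W_y$, because $r$ majorizes the new vector.

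*Case 2: $\Psi$ has a first zero $\theta_1$ beyond $\theta_0$.* This zero is a minimum, so $\Lambda(\theta_1)=0$. By (4.2), $\Lambda$ is piecewise linear with integer slopes. Just left of $\theta_1$ it is negative and has slope at least 1. Since $\Lambda(r_k)=0$, it has slope at most $-1$ somewhere earlier in $(r_k,\theta_1)$.

The slope rises only at remaining entries of $r$, by one for each entry. So there are two remaining entries, with $i\ne j$, such that

$$r_k<r_j\le r_i<\theta_1 .$$

Vary these three entries, keeping their sum and $F=\sum_{l\in\{i,j,k\}}r_l\ln r_l$ fixed. With the sum fixed, use $r_k$ and $\tau=r_i-r_j$ as coordinates. Then

$$\frac{\partial F}{\partial r_k}=\ln r_k-\tfrac12\ln(r_ir_j)<0,\qquad\frac{\partial F}{\partial\tau}=\tfrac12\ln(r_i/r_j).$$

The implicit function theorem gives a smooth path $r(\tau)$ starting at the initial value $\tau_0\ge0$. For $\tau>\tau_0$ near $\tau_0$ we have $r_i>r_j>r_k$ and $\dot r_k>0$.

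The velocity $\dot r$ is orthogonal to $\mathbf 1$ and to $\ln r$. It is therefore a positive multiple of $\omega e_i-e_j+(1-\omega)e_k$, with $\omega$ as in Lemma B.1. That lemma gives $x\cdot\dot r\le0$ for every $x$ attaining $W_y(r(\tau))$.

Now $W_y(r(\tau'))\ge x\cdot r(\tau')$, with equality at $\tau'=\tau$. So the derivative of $W_y(r(\tau))$ equals $x\cdot\dot r$ wherever it exists. This Lipschitz function of $\tau$ is thus nonincreasing.

Finally, choose $\theta_2<\theta_1$ above both $\theta_0$ and the initial $r_i$. For $\theta\ge\theta_2$, the contribution of the three entries to $\Phi_\theta$ depends only on their sum and on $F$, so it does not change. On $[\theta_0,\theta_2]$ the original $\Psi$ has a positive minimum. Hence a short step along the path preserves (B.4). □

**Proof of Theorem 4.2.** For part 1, let $u$ be the constant vector with the same sum as $p$. Put

$$p'=(1-\delta)p+\delta u,\qquad q'=q+\delta y .$$

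Fix $\theta_0$ strictly between $\min p$ and $\min q$. For small $\delta>0$, independent of $y$, both vectors are positive and $\min q'>\theta_0$. So $\Psi_{p',q'}\ge0$ on $(0,\theta_0]$.

On $[\theta_0,\infty)$ the function $\Psi_{p,q}$ has a positive infimum, and $\Psi_{p',q'}\to\Psi_{p,q}$ uniformly in $\theta$ and $y$ as $\delta\to0$. Hence $\Psi_{p',q'}\ge0$ everywhere for one small $\delta$. Lemma B.2 gives

$$W_y(p)\ge W_y(p')\ge W_y(q')\ge y\cdot q'=y\cdot q+\delta .$$

For part 2, constant $y$ is trivial. By translating and scaling, we may assume that $y$ is a unit vector with sum zero. If $p$ is the uniform vector $u$, then $q=u$ by (4.1), and there is nothing to prove.

Otherwise $\Phi_\theta(u)<\Phi_\theta(p)$ for $\theta>\min p$, by Jensen's inequality and the strict convexity of the summand below $\theta$. By (4.1), Lemma 4.1, and convexity of $\Phi_\theta$, the pair $(p,(1-\epsilon)q+\epsilon u)$ is strict for $0<\epsilon<1$. Apply part 1 and let $\epsilon\to0$. □

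## C Appendix for Section 5

**Proof of Theorem 5.1.** Part 1 is a case of Theorem 5.4, which is proved below.

*Part 2, necessity.* Fix $\lambda$, let $r$ attain $E_p(\lambda)$, and write $p=\lambda r+(1-\lambda)r'$ with $r'\in\Delta$. Choose the digits of $S$ independently. In each interval $[j^2,(j+1)^2)$, give the first $\lfloor\lambda(2j+1)\rfloor$ digits law $r$ and the others law $r'$. Then $S\in\mathrm{FREQ}_p$ almost surely.

Apply Lemma 3.2 with $n_k=k^2$, $J_k=[0,k^2)$, and $N_k=k$. It gives $s$ with $\lambda s\le q$ and

$$E_q(\lambda)\ge\mathcal H(s)\ge\mathcal H(r)=E_p(\lambda).$$

If the two ends are equal, then $s$ attains $E_q(\lambda)$ and $s\sim r$. So the truncations of $p$ and $q$ to mass $\lambda$ are rearrangements of each other. Their further truncations are too, and hence $E_p=E_q$ on $(0,\lambda]$.

*Part 2, sufficiency.* If $p\sim q$, permute the symbols. Otherwise, after permuting them, take $A$ from Lemma 4.1 and $\delta$ from Theorem 4.2. Put $\epsilon=\delta/5$. We extend vectors on $A$ by zero.

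For each unit $z\in\mathbb R^A$ with sum zero, choose $x\preceq z$ in $\mathbb R^A$ with $x\cdot p\ge z\cdot q+4\epsilon$. Take $\varphi$ and $C$ from Corollary 4.4. Every $z'\in\mathbb R^A$ within $\epsilon$ of $z$ satisfies

$$x\cdot p\ge z'\cdot q+3\epsilon,\qquad z'\cdot\#\varphi(v)\ge x\cdot\#v-2\epsilon|v|-C\quad(v\in A^*).$$

By compactness, finitely many triples $(x,\varphi,C)$ serve for all unit $z'$ with sum zero. Fix a positive integer $L$ with $\epsilon L\ge C$ for each of them.

Let $\varphi$ act on $w\in\Sigma_m^L$ by recoding the subsequence of symbols from $A$ and leaving the other symbols in place. This is a bijection of $\Sigma_m^L$, and

$$z'\cdot(\#\varphi(w)-Lq)\ge x\cdot(\#w-Lp).$$

Any unit $y\in\mathbb R^m$ can be written as $y^0+\kappa z'$, with $y^0$ constant on $A$, $0\le\kappa\le1$, and $z'$ as above. Let $\varphi_y$ be the code for $z'$. Since $p=q$ outside $A$,

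$$y^0\cdot(\#\varphi_y(w)-Lq)=y^0\cdot(\#w-Lp).$$

With $x_y=y^0+\kappa x$ we obtain

$$y\cdot(\#\varphi_y(w)-Lq)\ge x_y\cdot(\#w-Lp),\qquad\sup_y\|x_y\|<\infty. \tag{C.1}$$

Summing (C.1) over consecutive blocks shows that every $S\in\mathrm{FREQ}_p$ is good. Lemma 3.3 gives the required bijection, with delay $L-1$.

*Part 3.* If $p$ majorizes $q$, then for each $y$ some permutation $\sigma$ of the symbols satisfies $\sum_ay_{\sigma(a)}p_a\ge y\cdot q$. So (C.1) holds with $L=1$, $\varphi_y=\sigma$, and $x_y=(y_{\sigma(a)})_a$. Lemma 3.3 gives an isometry.

Conversely, let $f$ be isometric, let $S$ have independent digits of law $p$, and let $T=f(S)$. Given $S[0..n)$, the digit $T[n]$ is an injective function of $S[n]$. So the law of $T[n]$ is majorized by $p$. The averages of these laws converge to $q$, which is therefore majorized by $p$. □

**Proof of Theorem 5.4.** *Necessity.* Let $f$ embed $X$ with delay $c=o(n)$. Let $g=\lim g_{n_k}$ be a limit path of $S\in X$, and let $t_0\in(0,1)$ be a Lebesgue point of $g'$. Suppose that $r\in\Delta$ and $\lambda r\le g'(t_0)$. We must show that $\mathcal H(r)\le E_q(\lambda)$.

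Fix $0<\epsilon<1$ and put $\mu=(1-\epsilon)\lambda$. The open set

$$V=\{v\mid v_a>\mu r_a\text{ whenever }r_a>0\}$$

contains $g'(t_0)$. Choose a closed interval $J\subset(0,1)$ such that $g'\in V$ on more than a fraction $1-\epsilon$ of $J$.

Divide $J$ into $N$ equal parts. By Lebesgue differentiation, for large $N$ the average of $g'$ lies in $V$ on more than $(1-\epsilon)N$ parts. For fixed $N$ and large $k$, the same holds for the digit frequencies of $S$ on the corresponding parts of $J_k=n_kJ\cap\mathbb N$. After passing to a sparse subsequence, we may assume that it holds with $N=N_k\to\infty$, that the $J_k$ are disjoint, and that $N_k(c(n_k)+1)=o(n_k)$.

In each $J_k$ select $\lceil(1-\epsilon)N_k\rceil$ of these parts. Permute the digits of each selected part $P$ so that it begins with a string containing exactly $\lfloor\mu r_a|P|\rfloor$ copies of each symbol $a$. Replace that string by independent digits of law $r$. Call the resulting random sequence $S'$.

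The expected counts of $S'[0..n)$ differ from those of $S[0..n)$ by $O(1)$ for each completed part, plus at most the length of the current part. Part lengths tend to infinity and are $o(n)$, so this difference is $o(n)$. By the strong law of large numbers, $\Pi(S')=\Pi(S)$ almost surely. Hence $S'\in X$ almost surely.

Lemma 3.2, with $U_k$ the set of replaced positions in $J_k$, gives $s$ such that $(1-\epsilon)^2\lambda s\le q$ and $\mathcal H(s)\ge\mathcal H(r)$. Let $\epsilon\to0$ and take a limit point of these vectors $s$.

*Sufficiency.* We use blocks of length $L_i=i$. Partition $\Sigma_m^i$ into classes $\mathcal T_v=\{w\mid\#w=v\}$. There are at most $B=(i+1)^m$ classes.

Given a unit vector $y$ and a class $\mathcal T_v$, choose $v^*$ to maximize $y\cdot v^*$ subject to $|\mathcal T_{v^*}|\ge|\mathcal T_v|/B$. Map $\mathcal T_v$ into $\mathcal T_{v^*}$ at most $B$-to-one. Then append $2\lceil\log_mB\rceil$ digits that identify $v$ and the preimage. This defines an injection $\varphi_{y,i}$ with $L_i'=i+O(\log(i+1))$.

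Let $f$ be the map of Lemma 3.3. It depends only on $q$. If $S,S'$ first differ in block $i$, then both $S\wedge S'$ and $f(S)\wedge f(S')$ equal $i^2/2+O(i\log(i+1))$. So $f$ has delay $O(\sqrt n\log n)$. It remains to show that each $S\in X$ is good.

Let $x\preceq y_0$ and $\epsilon>0$, and take the bijection from Corollary 4.4. It sends at least a fraction $1/B$ of $\mathcal T_v$ into a single class, and that class is a candidate for $\mathcal T_{v^*}$. Therefore

$$y\cdot\#\varphi_{y,i}(w)\ge x\cdot\#w-(\epsilon+\|y-y_0\|)\,i-O(\log(i+1)), \tag{C.2}$$

where the implied constant does not depend on $y$, $i$, or $w$.

Suppose that $S$ is not good. Then there are $\eta>0$, unit vectors $y_k$, and $a_k<b_k$ with $b_k\to\infty$, such that the sums $R_k$ in (3.1) are less than $-\eta n_{b_k}$. Put $l_k=1+\dots+b_k$, so that $l_k/n_{b_k}\to1$. Pass to a subsequence on which

$$y_k\to y_0,\qquad g_{l_k}\to g,\qquad(1+\dots+a_k)/l_k\to\tau .$$

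We have $\tau<1$, since otherwise $R_k=o(l_k)$.

Divide $[\tau,1]$ into $N$ equal parts, and let $v_N(t)$ be the average of $g'$ on the part containing $t$. Apply (C.2) to the blocks of each part, using a separate $x\preceq y_0$ for each part. Blocks that cross a boundary contribute $o(l_k)$. Let $k\to\infty$, then let $\epsilon\to0$, and then optimize over these vectors $x$. The result is

$$\liminf_k\frac{R_k}{l_k}\ge\int_\tau^1\bigl(W_{y_0}(v_N(t))-y_0\cdot q\bigr)\,dt .$$

As $N\to\infty$, $v_N\to g'$ almost everywhere. Since $W_{y_0}$ is bounded and lower semicontinuous on $\Delta$, Fatou's lemma and Theorem 4.2 give

$$\liminf_k\frac{R_k}{l_k}\ge\int_\tau^1\bigl(W_{y_0}(g'(t))-y_0\cdot q\bigr)\,dt\ge0 .$$

This is a contradiction. □

**Proof of Theorem 5.6.** If $p\sim q$, a one-state transducer suffices. Conversely, suppose that a transducer computes a bi-Lipschitz embedding $f$, and let $\mathrm{out}(w)$ be the string it prints on input $w$.

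The longest common prefix of the sequences $f(wS)$, for $S\in\mathrm{FREQ}_p$, has length $|w|+O(1)$. It consists of $\mathrm{out}(w)$ followed by a string that depends only on the state reached. Hence $|\mathrm{out}(w)|=|w|+O(1)$. It follows that the transducer computes the extension of $f$ to $\mathbf C_m$, and that every reachable cycle prints as many digits as it reads.

Fix an input $w_0$ leading into a strongly connected component $\Gamma$ that cannot be left. A *circulation* is a real weighting $\xi$ of the transitions of $\Gamma$ with equal inflow and outflow at each state. Let $I\xi$ and $O\xi$ be the weighted count vectors of the symbols read and printed.

Let $\xi_0$ be the stationary distribution on transitions under independent inputs of law $p$. It is positive because $p$ is, and $I\xi_0=p$.

Suppose that $\xi$ is a circulation with $I\xi=0$. For small $|\epsilon|$, the circulation $\xi_0+\epsilon\xi$ is positive and has total weight 1. It is therefore the stationary distribution on transitions of an irreducible Markov chain on $\Gamma$. A typical path of that chain reads a sequence in $\mathrm{FREQ}_p$, so $O(\xi_0+\epsilon\xi)=q$. Thus $O\xi=0$.

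Consequently $O=MI$ for some matrix $M$, and $q=Mp$. Reading $aaa\cdots$ leads to a cycle, so each column $Me_a$ lies in $\Delta$.

Since $f$ is bi-Lipschitz, the inputs of length $n$ following $w_0$ print $\Omega(m^n)$ different strings, all of length $n+O(1)$. For a fixed symbol $b$ and fixed $N$, only $o(m^n)$ strings of such lengths avoid $b^N$. So $\Gamma$ prints arbitrarily long runs of $b$, and some cycle of $\Gamma$ prints only $b$. This gives $e_b\in M\Delta$.

As $e_b$ is an extreme point of $\Delta$, it is a column of $M$. This holds for every $b$, so $M$ is a permutation matrix and $p\sim q$. □
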